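# Exact asymptotics for graphs with prescribed subgraph counts in nondegenerate phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive an expansion, to all orders in $1/N$, for the weighted number of dense graphs on $N$ vertices in which the counts of several connected subgraphs are prescribed exactly. We assume that the limiting variational problem has finitely many optimizers, each a nondegenerate block model; equivalence of ensembles is not needed. We verify this assumption in open regions of the edge-triangle model on both sides of the Erdős–Rényi curve. There it gives the number of graphs with prescribed numbers of edges and triangles up to a factor $1+O(1/N)$.

## 1. Introduction

Constrained exponential random graphs describe a network in which some features are known and others are only encouraged or discouraged. Let $H_1,\dots,H_s$ be fixed nonempty simple graphs without isolated vertices, and let $H_i$ have $v_i$ vertices. Let $1\le r\le s$, and assume that $H_1,\dots,H_r$ are connected. For a graph $G$ on $[N]=\{1,\dots,N\}$, let $X_i(G)$ be the number of copies of $H_i$ in $G$, and put
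$$\nu_i=X_i(K_N),\qquad t_i^\circ(G)=X_i(G)/\nu_i .$$
We prescribe the first $r$ densities and tune the others. A parameter $\omega=(\tau_1,\dots,\tau_r,\zeta_{r+1},\dots,\zeta_s)$ is *admissible* if every $\nu_i\tau_i$ is an integer. The normalization constant is
$$Z_N(\omega)=\sum_{G:\ t_i^\circ(G)=\tau_i\text{ for }i\le r}\exp\Big(N^2\sum_{i>r}\zeta_it_i^\circ(G)\Big).\tag{1.1}$$

When only the number of edges is prescribed, this is the model of Kenyon and Yin [KY] with an exact constraint. When $r=s$ it is the microcanonical ensemble of Radin and Sadun [RS1], and $Z_N$ counts graphs. These ensembles are not equivalent to the unconstrained one. They have phases in which the vertices split spontaneously into blocks, and some of these phases cannot be reached by tuning the same subgraphs without a constraint.

The large deviation principle of Chatterjee and Varadhan [CV] yields a variational formula for the leading exponential order when the constraints hold approximately [CDi, RS1, KY]. Yin [Y] adapted the nonlinear large deviations of Chatterjee and Dembo [CDe] to constrained sums and obtained a polynomial rate of convergence. The underlying mean-field estimates were later sharpened, notably in [El, Au]. These methods leave an error in $\log Z_N$ that is a positive power of $N$.

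Much finer results exist for graphs that are close to Erdős–Rényi. They include local limit theorems for subgraph counts in $G(N,p)$ [GK, Be, SS], the joint local limit theorem of Sah, Sawhney and Zhu [SSZ], and central limit theorems for exponential models [FLSW, Wi]. In the phases with several blocks, the literature has concentrated on identifying the optimizers [RS2, KRRS, NRS, L+]. We know of no asymptotic formula there for the number of graphs with given numbers of edges and triangles.

Theorem 3.1 evaluates $Z_N$ itself. Suppose that the variational problem has a unique optimizer, and that it is a block model that is nondegenerate in the sense of Section 2. Then
$$Z_N=\big(1+O(1/N)\big)\,C\,N^{-\gamma}\,\Theta_N\,\exp(N^2\psi+N\phi),$$
where $\psi$ is the variational value, $\phi$ and $\gamma$ are explicit, and $\Theta_N$ is a theta series in the block sizes. The theorem also gives all further corrections and allows finitely many coexisting optimizers. In Section 4 we verify its hypothesis in three bipodal regimes of the edge-triangle model, and along the repulsive half-line of the Kenyon–Yin model at edge density $1/2$. We do not treat sparse graphs or degenerate optimizers.

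## 2. Overview of variational results

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Graphons at cut distance $\delta_\square$ zero are identified. Write $t_i(W)$ for the homomorphism density of $H_i$, and put
$$h(y)=-y\log y-(1-y)\log(1-y),\qquad S(W)=\tfrac12\iint h(W).$$
The space of graphons is compact, each $t_i$ is continuous, and $S$ is upper semicontinuous [Lo, CV]. The variational problem attached to (1.1) is
$$\psi(\omega)=\max\Big\{S(W)+\sum_{i>r}\zeta_it_i(W):\ t_i(W)=\tau_i\text{ for }i\le r\Big\}.\tag{2.1}$$
We use the large deviation upper bound in the following standard form.

**Theorem 2.1** ([CV]; see also [CDi]). *For a closed set $\mathcal C$ of graphons and a continuous function $\mathcal F$ on $[0,1]^s$,*
$$\limsup_{N\to\infty} N^{-2}\log\sum_{G\in\mathcal C}e^{N^2\mathcal F(t^\circ(G))}\le\sup_{W\in\mathcal C}\big(\mathcal F(t(W))+S(W)\big).$$

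A *block model* $(c,p)$ is a step graphon with block sizes $c_1,\dots,c_q>0$ summing to one and values $p_{ab}\in(0,1)$, where the rows $p_1,\dots,p_q$ of the matrix $p$ are distinct. It is *bipodal* if $q=2$. An automorphism is a permutation of $[q]$ preserving $c$ and $p$. The next results are needed only in Section 4.

**Theorem 2.2.** *Prescribe the edge density $\varepsilon$ and the density $\tau$ of one graph $H$. In each of the following cases the entropy maximizer is unique and bipodal.*

(a) [RS2] *$H$ is a triangle, $\varepsilon=\frac12$ and $\tau=(1-\mu^3)/8$ with $0<\mu<1$. Here $c_1=\frac12$, $p_{11}=p_{22}=\frac{1-\mu}2$ and $p_{12}=\frac{1+\mu}2$.*

(b) [NRS] *$H$ is a triangle, $\frac12<\varepsilon<1$ and $\tau=\varepsilon^3-\delta^3$ with $\delta>0$ small. Here*
$$c_1=\frac{\delta}{2\varepsilon-1}+O(\delta^2),\quad p_{11}=1-\varepsilon+O(\delta),\quad p_{12}=\varepsilon+\delta+O(\delta^2),\quad p_{22}=\varepsilon+O(\delta^2).$$

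(c) [KRRS, Theorems 1.1 and 3.3] *$H$ is $d$-regular with $\ell$ edges, $d\ge2$, $\varepsilon\in(0,1)\setminus\{\frac{d-1}d\}$, and $\tau-\varepsilon^\ell>0$ is small. As $\tau\downarrow\varepsilon^\ell$, we have $c_1\to0$ and $p_{22}\to\varepsilon$, while $p_{11}$ and $p_{12}$ have limits in $(0,1)$. The limit of $p_{12}$ is different from $\varepsilon$.*

We now define nondegeneracy. For a block model,
$$t_i(c,p)=\sum_{\alpha:V(H_i)\to[q]}\ \prod_{v}c_{\alpha(v)}\prod_{vv'\in E(H_i)}p_{\alpha(v)\alpha(v')}.\tag{2.2}$$
A *colored graph* $F$ is a graph without isolated vertices whose $v(F)$ vertices carry colors in $[q]$. Define $J_i(F)$ by summing the product in (2.2) over all injective homomorphisms $\iota:F\to H_i$ and all $\alpha$ that agree with the coloring of $F$ under $\iota$, omitting the factors that belong to vertices and edges of $\iota(F)$. For an edge colored $ab$,
$$\partial t_i/\partial p_{ab}=c_{ab}J_i(ab),\qquad\text{where } c_{ab}=c_ac_b\ (a\ne b),\quad c_{aa}=c_a^2/2 .$$

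An optimizer of (2.1) is *nondegenerate* if it is a block model satisfying (N1)–(N3) below.

**(N1)** For every $k\ge2$, the functions $J_i$ with $i\le r$ and $v_i\ge k$ are linearly independent on the connected colored graphs with $k$ vertices.

If at most one constrained graph has more than two vertices, the cases $k\ge3$ hold automatically, by positivity. The case $k=2$ says that the constraints have independent gradients in $p$. So there are unique multipliers $\zeta_1,\dots,\zeta_r$ that make
$$\mathcal L(c,p)=S(c,p)+\sum_{i\le s}\zeta_it_i(c,p)$$
stationary. Throughout, variations of $c$ preserve $\sum_a c_a=1$.

**(N2)** The Hessian $\mathcal L''$ is negative definite on the tangent space of the manifold $\{(c,p):t_i(c,p)=\tau_i\text{ for }i\le r\}$.

For $y\in[0,1]^q$ put
$$\mathcal E(y)=\sum_{i\le s}\zeta_i\sum_{v\in V(H_i)}\ \sum_{\alpha:V(H_i-v)\to[q]}\ \prod_{v'\ne v}c_{\alpha(v')}\prod_{v'\sim v}y_{\alpha(v')}\prod_{v'v''\in E(H_i-v)}p_{\alpha(v')\alpha(v'')},$$
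$$w(y)=\mathcal E(y)+\sum_bc_bh(y_b).$$
This is the free energy of one vertex joined to block $b$ with density $y_b$. Radin and Sadun [RS3] call it the *worth*. With $J=\sum_{i\le s}\zeta_iJ_i$ and $\operatorname{logit}p=\log\frac p{1-p}$, stationarity of $\mathcal L$ gives
$$\operatorname{logit}p_{ab}=J(ab),\qquad\nabla w(p_a)=0,\qquad w(p_1)=\dots=w(p_q).\tag{2.3}$$

**(N3)** The maximizers of $w$ on $[0,1]^q$ are exactly $p_1,\dots,p_q$, and $w''$ is negative definite at each of them.

## 3. Exact asymptotics

Let $W$ be a nondegenerate optimizer at $\omega^0$, with $q$ blocks. By (N1), (N2) and the implicit function theorem, the constrained critical point $(c,p)$ and its multipliers extend analytically to $\omega$ near $\omega^0$. The following quantities are evaluated along this extension.

Let $\psi_W$ be the value of the objective in (2.1). Let $D_{ab}=p_{ab}(1-p_{ab})$. Let $J^a_{bd}$ be the value of $J$ on a two-edge path with center colored $a$ and ends colored $b,d$, and let $J_{abd}$ be its value on a triangle colored $a,b,d$. Put
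$$\mathcal K_a=\big(D_{ab}J^a_{bd}c_d\big)_{b,d\in[q]},\qquad\delta_i=\binom{v_i}2t_i-\frac12\sum_ac_a\frac{\partial^2t_i}{\partial c_a^2},$$
where the derivatives are those of the polynomial (2.2). Define
$$\begin{aligned}\phi_W={}&-\sum_ac_a\log c_a-\frac12\sum_ac_ah(p_{aa})+\sum_{i\le s}\zeta_i\delta_i-\frac12\sum_ac_a\big(\log\det(1-\mathcal K_a)+\operatorname{tr}\mathcal K_a\big)\\&+\frac1{12}\sum_{a,b,d}c_ac_bc_d\,J_{abd}^2\,D_{ab}D_{ad}D_{bd},\end{aligned}\tag{3.1}$$
$$\gamma_W=\frac{q-1}2+\sum_{i\le r}(v_i-1),\qquad Q_W(\dot c)=\min_{\dot p}\big(-\mathcal L''(\dot c,\dot p)\big).\tag{3.2}$$
Here $\mathcal L''$ is viewed as a quadratic form, and the minimum is over $\dot p$ such that $(\dot c,\dot p)$ lies in the tangent space of (N2). Thus $Q_W$ is positive definite on $\{\sum_a\dot c_a=0\}$.

**Theorem 3.1.** *Suppose that at $\omega^0$ the set of optimizers of (2.1) is finite and nonempty, and that every optimizer is nondegenerate. Let $k_0\ge1$. Then there is a neighborhood of $\omega^0$ in which $\psi=\max_W\psi_W$ and, uniformly over admissible $\omega$,*
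$$Z_N(\omega)=\sum_WC_W\,N^{-\gamma_W}\,e^{N^2\psi_W+N\phi_W}\big(\Theta_{W,N}+O(N^{-k_0})\big),\tag{3.3}$$
*where $W$ runs over the optimizers at $\omega^0$ and*
$$\Theta_{W,N}=\sum_{\substack{n\in\mathbb Z^q\\n_1+\dots+n_q=N}}e^{-\frac12Q_W(n-Nc-\beta_W)}\Big(1+\sum_{j=1}^{k_0-1}N^{-j}P_{W,j}(n-Nc)\Big).$$
*The number $C_W>0$, the zero-sum vector $\beta_W$ and the coefficients of the polynomials $P_{W,j}$ are analytic in $\omega$ and independent of $N$.*

**Remark.** For large $N$, $\Theta_{W,N}$ lies between two positive constants, so the error in (3.3) is relative. The proof determines $C_W$, $\beta_W$ and $P_{W,j}$ by a finite recursion; we do not give closed forms for them. Homomorphism densities in the exponent, as in [Y], are also covered. They amount to adding the quotients of the tuned graphs to the list and changing the parameters by $O(1/N)$.

As in [Y], we first replace the constraints by a penalty. Ours is the quadratic penalty of the Gaussian ensemble [CETT], and we remove it again by a local limit theorem. For fixed block sizes, we expand the penalized sum by interpolation and Schwinger–Dyson equations. This plan, including the theta series, is modeled on the analysis of multi-cut matrix models by Borot and Guionnet [BG]. We also use Chatterjee's moment argument for concentration [Ch] and the decoupling of characteristic functions from [Be, SS, SSZ]. The additional work here is to recover the blocks exactly, to solve the moment equations, and to control every Fourier frequency when the edges are dependent.

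*Conventions.* It suffices to prove (3.3) along every sequence with $N\to\infty$ and $\omega\to\omega^0$. Indeed, if no neighborhood and constant worked, a diagonal choice would produce a sequence violating it. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. An event holds *with overwhelming probability* if its complement has negligible probability. Vectors carry the maximum norm, and $C$ denotes positive constants. In dot products with vectors in $\mathbb R^r$, $t$ and $t^\circ$ stand for their first $r$ coordinates. Until the last part of the proof we fix one optimizer $W=(c^0,p^0)$.

### The penalized model

Set
$$\mathcal F(t)=\sum_{i\le r}\big(\zeta_i(t_i-\tau_i)-\kappa(t_i-\tau_i)^2\big)+\sum_{i>r}\zeta_it_i,\qquad\Phi=\mathcal F(t)+S,\qquad f=N^2\mathcal F(t^\circ).$$
On graphs satisfying the constraints, $e^f$ is the weight in (1.1). By (N2) we may fix $\kappa$ so large that the full Hessian of $\Phi(c,p)$ at $(c^0,p^0)$ is negative definite.

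Given a partition $V_1,\dots,V_q$ of the vertices of a graph or graphon, the *profile* $y(i)\in[0,1]^q$ of a vertex $i$ lists its edge densities to the classes. Let $3\rho_0$ be the least distance between two rows of $p^0$, with $\rho_0=1$ if $q=1$. Put
$$\mathcal V_a=\{y\in[0,1]^q:\ |y-p_b^0|\ge\rho_0\text{ for all }b\ne a\}.$$
Suppose that a labeled graph or graphon is within $o(1)$ of $W$ in cut norm. Then all but an $o(1)$ fraction of the vertices have profile within $o(1)$ of their own row. Move each vertex to the class whose row is nearest to its profile. This moves an $o(1)$ fraction of the vertices, so it changes every profile by $o(1)$. Afterwards every vertex of $V_a$ has its profile in $\mathcal V_a$. We call this operation *recoloring*.

**Lemma 3.2.** *There is a closed cut-distance ball $\mathcal B$ around $W$ such that, for $\omega$ near $\omega^0$, the block model $W_\omega=(c(\omega),p(\omega))$ is the only maximizer of $\Phi$ in $\mathcal B$.*

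*Proof.* Otherwise there are sequences $\omega\to\omega^0$ and $W'\to W$ with $W'\ne W_\omega$ and $\Phi(W')\ge\Phi(W_\omega)$. Relabel and recolor $W'$. Let $P=(u,p)$ be its average over the resulting blocks, and let $U=W'-P$. Then $(u,p)\to(c^0,p^0)$, so $\Phi(P)\le\Phi(W_\omega)$, with equality only if $P=W_\omega$.

Write $\mathrm{KL}$ for Bernoulli relative entropy, and put $\mathcal D=S(P)-S(W')=\frac12\iint\mathrm{KL}(W'\|P)$. Pinsker's inequality and $\Phi(W')\ge\Phi(P)$ give $\|U\|_2^2\le\mathcal D=o(1)$.

For independent $X,Y$, mutual information satisfies $I(E;X,Y)\ge I(E;X)+I(E;Y)$. Apply this with $X,Y$ uniform in $V_a,V_b$ and $E$ Bernoulli with mean $W'(X,Y)$. Summing over blocks gives
$$\mathcal D\ge\sum_a\int_{V_a}\mathcal D_a(y(x))\,dx,\qquad\mathcal D_a(y)=\sum_bu_b\,\mathrm{KL}(y_b\|p_{ab}).\tag{3.4}$$

Expand $t_i(P+U)$ according to the set of edges that carry $U$. A single edge or two disjoint edges contribute zero, because $U$ has zero block averages. Any other nonempty set that is not a star contains three edges forming a triangle or a disjoint union of paths. Such a set contributes $O(\|U\|_2^3)$ by Cauchy–Schwarz. The stars with at least two edges are exactly the nonlinear terms of $\mathcal E$, computed from $(u,p)$. Hence $t_i(W')-t_i(P)=O(\|U\|_2^2)$, the penalty changes by $o(\|U\|_2^2)$, and
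$$\Phi(W')-\Phi(P)=\sum_a\int_{V_a}B_a(y(x))\,dx-\mathcal D+o(\|U\|_2^2),$$
where $B_a(y)=\mathcal E(y)-\mathcal E(p_a)-\nabla\mathcal E(p_a)\cdot(y-p_a)$.

At the limiting parameters, $B_a-\mathcal D_a=w-w(p_a)$. By (N3) there is therefore a fixed $\eta>0$ such that eventually $B_a\le(1-\eta)\mathcal D_a$ on $\mathcal V_a$. To see this, compare Hessians near $p_a^0$ and use uniform convergence elsewhere. With (3.4) we get $\Phi(W')-\Phi(P)\le-\eta\|U\|_2^2/2$. So $U=0$ and $W'=P=W_\omega$, a contradiction. ∎

By compactness and semicontinuity, optimizers at $\omega\to\omega^0$ accumulate only at optimizers for $\omega^0$. Lemma 3.2 thus proves $\psi=\max_W\psi_W$. We take the balls for different optimizers to be disjoint.

### Recovering the blocks

Identify a graph with its edge indicators $x=(x_e)$, with $x_{ii}=0$. For a coloring $\sigma:[N]\to[q]$ with class sizes $n=Nu$, put
$$d(x,\sigma)=|u-c^0|+N^{-2}\max_{A,B\subseteq[N]}\Big|\sum_{i\in A,\,j\in B}(x_{ij}-p^0_{\sigma(i)\sigma(j)})\Big|,$$
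$$\Omega_\sigma=\{x:\ d(x,\sigma)\le\rho\text{ and }|y(i)-p^0_{\sigma(i)}|\le\rho\text{ for all }i\}.$$
The constant $\rho<\rho_0$ is small enough that $\Omega_\sigma\subseteq\mathcal B$ and the next lemma holds. Recall that $\delta_\square(x,W)\to0$ implies $\min_\sigma d(x,\sigma)\to0$ [Lo, Theorem 11.59].

**Lemma 3.3.** *Let $x\in\Omega_\sigma$ and $d(x,\sigma')\le\rho$. There is an automorphism $g$ of $W$ such that $\sigma'(i)=g(\sigma(i))$ whenever the $\sigma'$-profile of $i$ is within $\rho$ of $p^0_{\sigma'(i)}$.*

*Proof.* Call $(a,a')$ heavy if $|V_a\cap V'_{a'}|\ge\rho^{1/3}N$. Every class of either coloring belongs to a heavy pair. For two heavy pairs, the cut bounds give $|p^0_{ab}-p^0_{a'b'}|\le2\rho^{1/3}$, which forces equality when $\rho$ is small. Since the rows of $p^0$ are distinct, the heavy pairs form the graph of a permutation $g$ preserving $p^0$.

The colorings $\sigma'$ and $g\sigma$ differ at $O(\rho^{1/3}N)$ vertices. For small $\rho$ it follows that $g$ preserves $c^0$. It also follows that the two colorings give profiles within $O(\rho^{1/3})$ of each other. The claim now follows from the separation of the rows. ∎

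In particular, $\Omega_\sigma$ and $\Omega_{\sigma'}$ coincide if $\sigma'=g\sigma$ for an automorphism $g$, and are disjoint otherwise.

For $u$ near $c^0$, let $p=p(u)$ be the critical point of $\Phi(u,\cdot)$ near $p^0$. The function $\Psi(u)=\Phi(u,p(u))$ has a nondegenerate maximum $\psi_W$ at $u=c(\omega)$. Write $p_e=p_{\sigma(i)\sigma(j)}$ for $e=ij$, and $\bar x_e=x_e-p_e$. For $0\le\lambda\le1$ define
$$f_0=N^2\mathcal F(t(u,p))+\sum_e\bar x_e\operatorname{logit}p_e,\qquad f_\lambda=(1-\lambda)f_0+\lambda f,\qquad Z_\lambda(\sigma)=\sum_{x\in\Omega_\sigma}e^{f_\lambda(x)}.$$
Let $\mathbb P_\lambda$ be the corresponding probability measure on $\Omega_\sigma$. The estimates below hold for arbitrary sequences of $\lambda$ and $\sigma$ with $u\to c^0$, so they are uniform in these variables.

A *pattern* $K$ consists of a colored graph with at least one edge and at most $2\max_i v_i$ vertices, together with an independent set of roots placed at distinct vertices of $[N]$ of the correct colors. For an array $z=(z_e)$, let $T_K(z)$ be the average of $\prod_{e\in E(K)}z_{\iota(e)}$ over all color-preserving injective extensions $\iota$ of the placement. Put $\Delta=\max_K|T_K(\bar x)|$.

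**Lemma 3.4.** (a) *With overwhelming $\mathbb P_\lambda$-probability, $d(x,\sigma)=o(1)$ and $\Delta=o(1)$.*

(b) *Let $\eta_N\to0$ sufficiently slowly, and let $\sigma$ range over the colorings with $|u-c^0|\le\eta_N$. The $e^f$-weight of $\mathcal B\setminus\bigcup_\sigma\Omega_\sigma$ is a negligible fraction of $\sum_\sigma Z_1(\sigma)$.*

*Proof.* The unrestricted weight $e^{f_0}$ describes independent edges with means $p_e$, and
$$\log\sum_xe^{f_0(x)}=N^2\Psi(u)-\frac N2\sum_au_ah(p_{aa}).\tag{3.5}$$
Under this product measure, Hoeffding's inequality shows that with overwhelming probability $x\in\Omega_\sigma$ and $d(x,\sigma)=o(1)$. On that event $f-f_0=o(N^2)$. Hence $\log Z_\lambda(\sigma)\ge N^2\psi(\omega^0)-o(N^2)$.

*The cut distance.* Fix $\eta>0$ and consider $\{x\in\Omega_\sigma:d(x,\sigma)>\eta\}$. By Lemma 3.3 this set stays a positive cut distance away from $W$. By Theorem 2.1 and Lemma 3.2, its $e^f$-weight is at most $\exp(N^2(\psi(\omega^0)-1/C))$. The same holds for its $e^{f_0}$-weight, by Hoeffding's inequality and a union bound over cuts. Hölder's inequality gives the same bound for $e^{f_\lambda}$. Letting $\eta\to0$ slowly proves the first assertion of (a).

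*The profiles.* Suppose $d(x,\sigma)=o(1)$, and vary the row of edges at a vertex $i$ of color $a$. The counting lemma, applied to the graphs $H_j-v$ with this row as a vertex weight, gives uniformly
$$f_\lambda=\text{const}+N\Big(\lambda\mathcal E(y(i))+(1-\lambda)\sum_bc_b^0\,y_b(i)\operatorname{logit}p^0_{ab}\Big)+o(N).\tag{3.6}$$
There are polynomially many profiles. The rows with profile $y$ have total weight proportional to $\exp(Nw_\lambda(y)+o(N))$, where
$$w_\lambda(y)=\lambda w(y)-(1-\lambda)\sum_bc^0_b\,\mathrm{KL}(y_b\|p^0_{ab}).$$
Consider the rows whose profile is within $o(1)$ of $\mathcal V_a$ but at least $\eta/2$ from $p_a^0$. By (N3), their weight is at most $e^{-N/C}$ times that of the rows whose profile is within $\eta$ of $p_a^0$.

Let $\mathcal A_\sigma$ be the set of $x$ with $d(x,\sigma)\le\eta_N$ and $y(i)\in\mathcal V_{\sigma(i)}$ for all $i$, where $\eta_N$ is any sequence tending to zero. Fix $\eta<\rho/2$. For $x\in\mathcal A_\sigma$, the set $B$ of vertices with $|y(i)-p^0_{\sigma(i)}|>\eta$ has size $o(N)$.

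Start from all graphs in $\mathcal A_\sigma$ with a given $B$. Replace the rows in $B$ one after another, in all possible ways, by rows with profile within $\eta$ of the correct one. Each replacement changes $d$ and the other profiles by $O(1/N)$, so the preceding comparison applies at every step. The final graphs lie in $\Omega_\sigma$. The initial graphs therefore have weight at most $e^{-N|B|/C}Z_\lambda(\sigma)$, and the sum over nonempty $B$ is a negligible fraction of $Z_\lambda(\sigma)$.

Consequently all profiles are within $o(1)$ of their rows with overwhelming probability. This also proves (b). Indeed, by Theorem 2.1 and Lemma 3.2, all but a negligible fraction of the weight of $\mathcal B$ lies at distance $o(1)$ from $W$, and recoloring places each such graph in some $\mathcal A_\sigma$.

*The patterns.* Condition on all edges not at $i$ and on the profile of $i$. Outside an event of negligible probability, every row with that profile gives a graph in $\Omega_\sigma$. By (3.6), the weights of these rows agree up to $e^{o(N)}$. Let $A\ni i$ be a set of bounded size. Hoeffding's inequality for sampling without replacement now gives
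$$\sum_{j\in V_b\setminus A}\ \prod_{i'\in A}\bar x_{i'j}=o(N)$$
with overwhelming probability, simultaneously for all $A$ and $b$. Averaging first over one non-root vertex of $K$ gives $\Delta=o(1)$. ∎

### Expansion of the moments

We regard a set $F$ of pairs in $[N]$ as a colored graph and write $\bar x^F=\prod_{e\in F}\bar x_e$. By classifying the overlaps of two copies, $(t_i^\circ)^2$ is a linear combination of injective subgraph densities, with coefficients analytic in $1/N$. At $1/N=0$ only the disjoint union remains. Thus $f$ has a multilinear expansion
$$f=\sum_FN^{2-v(F)}a_F\,\bar x^F,\qquad v(F)\le2\max_iv_i.\tag{3.7}$$
The coefficient $a_F$ depends only on the colored type of $F$ and is analytic in $(u,p,\omega,1/N)$. For nonempty connected $F$, its value at $1/N=0$ is $\sum_i(\partial\mathcal F/\partial t_i)J_i(F)$.

In this part, define $\mathcal K_a$ using $u$ and $\partial\mathcal F/\partial t_i$ in place of $c$ and $\zeta_i$. Define $u_{ab}$ like $c_{ab}$, and put
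$$\mathcal M_{ab,a'b'}=\frac{D_{ab}}{u_{ab}}\,\frac{\partial^2\mathcal F(t(u,p))}{\partial p_{ab}\,\partial p_{a'b'}} .$$
Let $\partial_e$ be the difference operator in $x_e$, and let $e=ij$ have colors $a,b$. Up to $O(1/N)$, the linear terms of $D_{ab}\,\partial_ef$ have the following total coefficients.

- The terms $\bar x_{ij'}$ with $j'$ of color $d$ have total coefficient $(\mathcal K_a)_{bd}$.
- The terms $\bar x_{e'}$ with $e'$ of colors $a'b'$, whether or not $e'$ meets $e$, have total coefficient $\mathcal M_{ab,a'b'}$.

The first statement follows from (3.7). The second follows by evaluating $\partial_ef$ on block-constant arrays and differentiating in $p_{a'b'}$.

After multiplication by positive diagonal matrices, $1-\mathcal K_a$ and $1-\mathcal M$ converge to $-w''(p_a^0)$ and $-\Phi_{pp}$, which are positive definite. Therefore
$$1-\lambda\mathcal K_a\ \text{ and }\ 1-\lambda\mathcal M\ \text{ have uniformly bounded inverses for }0\le\lambda\le1.\tag{3.8}$$

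**Lemma 3.5.** *With overwhelming $\mathbb P_\lambda$-probability, $\Delta=O(N^{-1/3})$ and $\max_e|\partial_ef_\lambda-\operatorname{logit}p_e|=O(N^{-1/3})$.*

*Proof.* Let $\pi_e=\operatorname{logit}^{-1}(\partial_ef_\lambda)$ and $\bar\pi_e=\pi_e-p_e$. By Lemma 3.4, the probability that flipping an edge leads out of $\Omega_\sigma$ is negligible. Hence, for bounded $Y$,
$$|\mathbb E_\lambda(x_e-\pi_e)Y|\le\mathbb E_\lambda|\partial_eY|+\text{negligible}.\tag{3.9}$$

By telescoping, $T_K(\bar x)-T_K(\bar\pi)$ is a sum of boundedly many averages of the form
$$Y=\operatorname{avg}_\iota\,(x_{e(\iota)}-\pi_{e(\iota)})\,Y_\iota,$$
where $Y_\iota$ is a product of entries of $\bar x$ and $\bar\pi$ at other pairs. Every edge of $K$ has a non-root end, and $|\partial_e\pi_{e'}|\le C/N$. So $|\partial_eY|\le C/N$ for all $e$, and $|\partial_{e(\iota)}Y_\iota|\le C/N$. Applying (3.9) to $Y_\iota Y^{2\ell-1}$ gives
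$$\mathbb E_\lambda Y^{2\ell}\le\frac{C_\ell}N\,\mathbb E_\lambda\big(|Y|+C/N\big)^{2\ell-2}+\text{negligible}.$$
Thus $\|Y\|_{2\ell}=O(N^{-1/2})$ for every $\ell$. With overwhelming probability, $T_K(\bar x)=T_K(\bar\pi)+O(N^{-1/3})$ for all patterns.

By (3.7), $\partial_ef_\lambda-\operatorname{logit}p_e$ and $\bar\pi_e$ are $O(\Delta+1/N)$. Put $\eta=\Delta^2+N^{-1/3}$. Every pattern with at least two edges then has $T_K(\bar x)=O(\eta)$. So, up to $O(\eta)$, $\bar\pi_e$ equals the linear part of $\lambda D_{ab}\partial_ef$.

Averaging $\bar\pi_e$ over a block shows that the vector $\bar z$ of block averages of $\bar x$ satisfies $(1-\lambda\mathcal M)\bar z=O(\eta)$. Hence $\bar z=O(\eta)$. Averaging over one endpoint then gives $(1-\lambda\mathcal K_a)(y(i)-p_a)=O(\eta)$ for $i\in V_a$. By (3.8), $\Delta\le C(\Delta^2+N^{-1/3})$. Since $\Delta=o(1)$, the lemma follows. ∎

We now treat two families of weights $e^g$ together.

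- In the first, $g=f_\lambda$ and $\xi=0$.
- In the second, $\lambda=1$ and $g=f+\mathrm iN^2\xi\cdot(t^\circ-\tau)$, where $\xi\in\mathbb R^r$ and $|\xi|\le N^{-1/10}$.

In the second family, replace $\mathcal F$ by $\mathcal F+\mathrm i\xi\cdot(t-\tau)$ and center $\bar x$ at the resulting complex critical point $p=p(u,\xi)$. Both (3.7) and (3.8) persist. In both families, $\partial_eg-\operatorname{logit}p_e=O(N^{-1/10})$ with overwhelming probability. Put
$$\langle Y\rangle=Z_\lambda(\sigma)^{-1}\sum_{x\in\Omega_\sigma}Y(x)e^{g(x)},\qquad m(F)=\langle\bar x^F\rangle .$$
By symmetry, $m(F)$ depends only on the colored type of $F$.

**Lemma 3.6.** *For every colored graph $F$ and every $k$,*
$$m(F)=m(\emptyset)\sum_{v(F)/3\le j<k}m_j(F)\,N^{-j}+O(N^{-k}).$$
*The coefficients are independent of $N$ and real when $\xi=0$. They are analytic in $(u,\omega,\lambda)$ for the first family and in $(u,\omega,\xi)$ for the second.*

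*Proof.* We begin with a crude bound. Let $d_0$ bound the degree of $g$, and fix the edges outside $F$. Apart from a negligible contribution, all completions lie in $\Omega_\sigma$ and have weight proportional to
$$e^{R}\prod_{e\in F}p_e^{x_e}(1-p_e)^{1-x_e},$$
where $R$ is a polynomial of degree at most $d_0$ with coefficients $O(N^{-1/10})$. The sum of $\bar x^FR^\ell$ against the product weight vanishes when $\ell d_0<|F|$. Since $|F|\ge v(F)/2$,
$$m(F)=O\big(N^{-v(F)/(20d_0)}\big).\tag{3.10}$$

Let $F\ne\emptyset$. Choose $e\in F$ to be an isolated edge if possible, otherwise an edge at a leaf if possible, and otherwise any edge. Summing over $x_e$ gives
$$m(F)=\big\langle\big(\operatorname{logit}^{-1}(\partial_eg)-p_e\big)\,\bar x^{F-e}\big\rangle+\text{negligible}.\tag{3.11}$$
Expand in powers of $\partial_eg-\operatorname{logit}p_e$, with error $O(N^{-k})$. By (3.7), this difference is a constant of order $1/N$ plus a sum of terms $N^{-v_e(K)}\bar x^K$ with analytic coefficients. Here $K$ is a nonempty set of pairs not containing $e$, and $v_e(K)\ge1$ counts its vertices outside $e$.

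Multiply out, and group the resulting tuples $(K_1,\dots,K_\ell)$ by their colored overlap type with each other and with $F$. Suppose a type uses $v_*$ vertices outside $F$ and $j_0$ constant factors. It then carries an analytic coefficient times $N^{-j}$, where
$$j=j_0+\sum_iv_e(K_i)-v_*\ge0 .$$
Reduce repeated edges by $\bar x_{e'}^2=(1-2p_{e'})\bar x_{e'}+p_{e'}(1-p_{e'})$, and expand the coefficients in $1/N$. This turns (3.11) into a finite linear combination of terms $N^{-j}m(F')$, up to $O(N^{-k})$.

At most $j$ vertices of $F$ outside $e$ meet some $K_i$, and the other such vertices keep their edges. For $j\ge1$ we therefore have
$$v(F')\ge v(F)-2-j\ge v(F)-3j.$$

For $j=0$, all vertices of the $K_i$ outside $e$ are new and distinct, and no edge is repeated. There are three cases.

- If $F$ has no leaf, then $v(F')>v(F)$.
- If $e$ joins a leaf to a non-leaf of color $a$, then $v(F')>v(F)$ unless $e$ is replaced by a single new edge at the non-leaf. These exceptional terms recolor the leaf, and their coefficient matrix is $\lambda\mathcal K_a$.
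- If $e$ is isolated, then $v(F')>v(F)$ unless $e$ is replaced by a single edge. These exceptional terms recolor the isolated edge, and their coefficient matrix is $\lambda\mathcal M$.

In the last two cases, write the equation for every recoloring and eliminate the exceptional terms using (3.8). We obtain a formula for $m(F)$ in which every term $N^{-j}m(F')$ satisfies
$$v(F')+3j\ge v(F),\qquad v(F')+4j>v(F).$$
Substitute these formulas into one another repeatedly. By the second inequality and (3.10), after finitely many rounds every term with $F'\ne\emptyset$ is $O(N^{-k})$. By the first inequality, every term with $F'=\emptyset$ has total exponent $j\ge v(F)/3$. ∎

### Large frequencies

Let $\chi(\xi)=\mathbb E_1\exp(\mathrm iN^2\xi\cdot(t^\circ-\tau))$ and $\theta_i=N^2\xi_i/\nu_i$. Up to a constant, the phase is $\Xi=\sum_{i\le r}\theta_iX_i$.

**Lemma 3.7.** *The function $\chi(\xi)$ is negligible, uniformly for $|\xi|\ge N^{-1/10}$ and $\theta\in[-\pi,\pi]^r$.*

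*Proof. Step 1: conditioning.* We will choose $L$ vertex-disjoint complete multipartite graphs in $[N]$, called gadgets, with $M_*\le N^{0.7}$ vertices in total. Let $E_*$ be the set of their edges, and condition on all $x_e$ with $e\notin E_*$. By Lemma 3.4, we may assume that every completion lies in $\Omega_\sigma$ and has $\Delta=o(1)$.

By Brouwer's theorem there is $\tilde p\in(0,1)^{E_*}$ with $\operatorname{logit}\tilde p_e=\partial_ef(\tilde p)$, where $f$ is extended multilinearly. Necessarily $\tilde p_e=p_e+o(1)$. In this proof, $\mathbb E$ refers to independent Bernoulli variables with means $\tilde p_e$, and $\tilde x_e=x_e-\tilde p_e$. The conditional law has density proportional to $e^R$, where $R$ is the part of $f$ of degree at least two in $\tilde x$. The coefficient of $\tilde x^F$ in $R$ is $O(N^{2-v(F)})$.

Put $\alpha_k=N^{2-k}\max\{|\xi_i|:v_i\ge k\}$, with the maximum of the empty set equal to zero. Then $\alpha_{k+1}\le\alpha_k/N$. If $v(F)=k$, the coefficient $\hat\Xi(F)$ of $\tilde x^F$ in $\Xi$ is $O(\alpha_k)$. If moreover all pairs of vertices of $F$ lie in $E_*$, then $\Delta=o(1)$ gives
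$$\hat\Xi(F)=N^{2-k}\sum_{i\le r}\xi_iJ_i(F)+o(\alpha_k).\tag{3.12}$$

*Step 2: two moment bounds.* By hypercontractivity [OD, Chapter 10], every fixed $L^\ell$ norm of a polynomial of bounded degree in these variables is at most a constant times its $L^2$ norm.

Next, let $R'$ be a real multilinear polynomial in $\tilde x$ without constant or linear terms. We claim that
$$\mathbb Ee^{|R'|/\varsigma}\le3\qquad\text{if}\qquad\varsigma^2\ge|E_*|\max_e\sum_{e'}\|\partial_e\partial_{e'}R'\|_\infty^2 .\tag{3.13}$$
Order $E_*$ and write $R'=\sum_e\tilde x_eB_e$, where $B_e$ is the conditional expectation of $\partial_eR'$ given the earlier variables. Hoeffding's lemma gives $\mathbb E\exp(\pm2R'/\varsigma-\sum_eB_e^2/2\varsigma^2)\le1$. By Cauchy–Schwarz and convexity,
$$\big(\mathbb Ee^{\pm R'/\varsigma}\big)^2\le\max_e\mathbb E\exp\big(|E_*|B_e^2/2\varsigma^2\big).$$
Each $B_e$ has mean zero. The bounded differences inequality gives $\mathbb P(|B_e|>z)\le2\exp(-2|E_*|z^2/\varsigma^2)$, so the right side is at most $5/3$. This proves (3.13). For $R$ itself we may take $\varsigma^2=CM_*^3/N^2$.

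*Step 3: the gadgets.* Fix small constants $\eta_0\ll\eta_1$ and $\eta_2$. In this step, suppose that some $k\ge3$ has $\alpha_k\ge\eta_0/N$, and take the largest such $k$. Choose a connected colored graph $F_0$ on $[k]$ and an integer $M$ as follows.

(i) If $\alpha_k\le\eta_1$, use (N1) to choose $F_0$ for which the main term of (3.12) has modulus at least $\alpha_k/C$. Let
$$M=\big\lfloor\min\big((\eta_1/\alpha_k)^{2/k},\ \eta_2N^{2/3}\big)\big\rfloor.$$
Then $\alpha_k^2M^k$ lies between a positive constant and $\eta_1^2$.

(ii) If $\alpha_k>\eta_1$, then since $N\alpha_{k+1}<\eta_0$, some $i$ with $v_i=k$ satisfies $\eta_1<\alpha_k\le|\theta_i|\le\pi$. Let $F_0=H_i$, colored arbitrarily, and let $M=1$.

Take $L=\lceil\log^2N\rceil$ complete $k$-partite gadgets, with parts of size $M$ colored like the vertices of $F_0$. Each of the $d\ge2$ edges of $F_0$ defines a *class* in $E_*$, consisting of the pairs that join the two corresponding parts of some gadget.

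A set $F\subseteq E_*$ that meets every class has at least $k$ vertices. If it has exactly $k$, then it lies in one gadget, because $F_0$ is connected, and it has one edge in each class. Let $\Xi_l^*$ be the sum of the terms of $\Xi$ of this last kind in gadget $l$. Let $\Xi'$ be the sum of the terms that meet every class and have more than $k$ vertices. Then
$$\mathbb E(\Xi')^2\le C\sum_{j>k}\alpha_j^2M_*^j\le C\alpha_k^2M_*^{k+1}/N^2\le1/N.\tag{3.14}$$

Obtain $Y_l$ from $\Xi^*_l$ by replacing each $\tilde x_e$ in a class by $x_e-x_e'$, where $x'$ is an independent copy of $x$. Let $Y$ be a product of functions bounded by one, each independent of some class. Applying Cauchy–Schwarz once for each class gives
$$\Big|\mathbb E\,Y\exp\Big(\mathrm i\sum_l\Xi_l^*\Big)\Big|^{2^d}\le\prod_l\mathbb E\cos Y_l,\tag{3.15}$$
and each factor on the right is nonnegative.

We claim that $\mathbb E\cos Y_l\le1-1/C$. In case (i), orthogonality and (3.12) give $\mathbb EY_l^2\asymp\alpha_k^2M^k$, and hypercontractivity gives $\mathbb EY_l^4\le C(\mathbb EY_l^2)^2$. These constants do not depend on $\eta_1$, so the claim holds when $\eta_1$ is small. In case (ii), with probability bounded below, $x_e=1$ and $x'_e=0$ on $F_0$ while the other pairs of the gadget are absent. On this event $Y_l=\theta_i+O(N\alpha_{k+1})=\theta_i+O(\eta_0)$, which is at distance at least $\eta_1/2$ from $2\pi\mathbb Z$. This proves the claim, so the right side of (3.15) is negligible.

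*Step 4: the range $|\xi|>N^{1/10}$.* Here $\alpha_3>N^{-0.9}$, so Step 3 applies and $M\le CN^{0.6}$. By (3.13), (3.14) and hypercontractivity,
$$\mathbb E\,|R+\mathrm i\Xi'|^\ell e^{|R|}=O(N^{-\ell/20})\quad\text{for every }\ell.$$
In $\mathbb Ee^{R+\mathrm i\Xi}$, we may therefore replace $e^{R+\mathrm i\Xi'}$ by a Taylor polynomial, with an error smaller than any prescribed power of $N$. This polynomial is a sum of polynomially many monomials of bounded degree with bounded coefficients. Each monomial, multiplied by $\exp(\mathrm i(\Xi-\Xi'-\sum_l\Xi_l^*))$, is an admissible $Y$ in (3.15). Since $\mathbb Ee^R\ge1$, the conditional characteristic function is negligible.

*Step 5: the range $N^{-1/10}\le|\xi|\le N^{1/10}$.* If Step 3 applies, then $k=3$ and we use its gadgets. Otherwise $|\xi_i|<\eta_0$ whenever $v_i\ge3$, and we take $L=\lceil N^{1/4}\rceil$ single edges as gadgets. By (N1) and (3.12), their colors can be chosen so that $|\xi|/C\le|\hat\Xi(e)|\le3\pi/2$.

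Write $R=\sum_lR_l+R_\times$ and $\Xi=\text{const}+\sum_l\Xi_l+\Xi_\times$, where $R_l$ and $\Xi_l$ collect the terms inside gadget $l$. Let $\mathbb E'$ be expectation under the density proportional to $\exp(\sum_lR_l)$. The gadgets are independent under $\mathbb E'$.

For single edges, $R_l=0$ and $|\mathbb E'e^{\mathrm i\Xi_l}|\le1-N^{-1/5}/C$. For $k=3$, (3.14) and (3.15) for one gadget give $|\mathbb Ee^{\mathrm i\Xi_l}|\le1-1/C$. If $\eta_2$ is small, (3.13) gives $\mathbb Ee^{2|R_l|}\le3$. Applying Cauchy–Schwarz to $1-\cos(\Xi_l(x)-\Xi_l(x'))$ then gives
$$1-|\mathbb E'e^{\mathrm i\Xi_l}|^2\ge\frac1C\big(1-|\mathbb Ee^{\mathrm i\Xi_l}|^2\big)^2,$$
which is bounded below. In both cases $\prod_l|\mathbb E'e^{\mathrm i\Xi_l}|$ is negligible, even when boundedly many factors are omitted.

Put $R'=R_\times+\mathrm i\Xi_\times$. Its terms involve at least two gadgets. Hence $\partial_e\partial_{e'}R'$ is $O(N^{-1.9})$ for disjoint $e,e'$ and $O(M_*^2N^{-2.9})$ for adjacent $e,e'$. So (3.13) applies to its real and imaginary parts with $\varsigma^2=CN^{-0.9}$.

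The density defining $\mathbb E'$ has $L^2$ norm $\exp(O(\log^2N))$. Cauchy–Schwarz followed by Jensen's inequality gives $\mathbb E'\exp(N^{0.3}|R'|)\le C$. We may again replace $e^{R'}$ by a Taylor polynomial. Each monomial involves boundedly many gadgets, so $\mathbb E'\exp(R'+\mathrm i\sum_l\Xi_l)$ is negligible. Finally, $\mathbb E'e^{R_\times}=1+o(1)$. ∎

### Proof of Theorem 3.1

By Theorem 2.1, the graphs that satisfy the constraints and lie outside all the balls $\mathcal B$ have weight at most $\exp(N^2(\psi(\omega^0)-1/C))$. By Lemmas 3.3 and 3.4, the ball around $W$ contributes
$$\frac1{|\operatorname{Aut}W|}\sum_{n:\ |n/N-c^0|\le\eta_N}\binom N{n_1,\dots,n_q}Z_1(\sigma)\Big(\mathbb P_1(t_i^\circ=\tau_i\text{ for }i\le r)+\text{negligible}\Big),\tag{3.16}$$
where $\sigma$ is any coloring with class sizes $n$. Apply Lemma 3.6 with $k$ large in terms of $k_0$ and the graphs $H_i$.

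*The penalized sum.* We have $\log Z_1(\sigma)=\log Z_0(\sigma)+\int_0^1\mathbb E_\lambda(f-f_0)\,d\lambda$. Insert (3.5), (3.7) and Lemma 3.6 to obtain
$$\log Z_1(\sigma)=N^2\Psi(u)+NA(u)+\sum_{j=0}^{k-3}A_j(u)N^{-j}+O(N^{2-k}),\tag{3.17}$$
with coefficients analytic in $(u,\omega)$.

We compute $A$ at $u=c(\omega)$, where $\partial\mathcal F/\partial t_i=\zeta_i$. Under the product measure, $t_i^\circ$ has mean $t_i+\delta_i/N+O(N^{-2})$ and variance $O(N^{-2})$. So the constant term of $f-f_0$ is $N\sum_i\zeta_i\delta_i+O(1)$. The single edges in $f-f_0$ have coefficients $O(1/N)$ and moments $O(1/N)$, so they contribute $O(1)$. So do the terms with $v(F)\ge4$, since their moments are $O(N^{-2})$.

For $v(F)=3$, the only terms of (3.11) that matter at order $1/N$ are the exceptional terms and the term $K=F-e$. For a triangle this gives
$$m_1=\lambda J_{abd}D_{ab}D_{ad}D_{bd}.$$
For two-edge paths with center colored $a$, the matrix $m_1$ indexed by the colors of the ends satisfies
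$$(1-\lambda\mathcal K_a)\,m_1=\lambda\big(D_{ab}J^a_{bd}D_{ad}\big)_{b,d}.$$
Together these terms contribute to $\mathbb E_\lambda(f-f_0)$ the amount
$$\frac{N\lambda}6\sum_{a,b,d}c_ac_bc_dJ_{abd}^2D_{ab}D_{ad}D_{bd}+\frac N2\sum_ac_a\operatorname{tr}\big(\lambda\mathcal K_a^2(1-\lambda\mathcal K_a)^{-1}\big)+O(1).$$
Integrating over $\lambda$ shows that $A(c)-\sum_ac_a\log c_a=\phi_W$.

*The probability of the constraints.* Fourier inversion gives
$$\mathbb P_1(t_i^\circ=\tau_i\text{ for }i\le r)=\prod_{i\le r}\frac N{2\pi\nu_i}\int_{|z_i|\le\pi\nu_i/N}\chi(z/N)\,dz .\tag{3.18}$$
By Lemma 3.7 we may restrict to $|z|\le N^{9/10}$. There $\chi=m(\emptyset)$ for the second family of weights, and Lemma 3.6 gives
$$\nabla\chi=\mathrm iN^2\langle t^\circ-\tau\rangle=\mathrm iN^2\,b(u,\xi)\,\chi+O(N^{2-k}),$$
$$b(u,\xi)=t(u,p(u,\xi))-\tau+\sum_{j=1}^{k-1}b_j(u,\xi)N^{-j}.$$
The $b_j$ are analytic, and real at $\xi=0$. Differentiating the equation for $p(u,\xi)$ gives
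$$t(u,p(u,\xi))=t(u,p(u))+\mathrm i\Sigma\xi+O(|\xi|^2),\qquad\Sigma=t_p(-\Phi_{pp})^{-1}t_p^{\mathsf T},$$
where $t_p$ is the Jacobian of the constrained densities. By (N1), $\Sigma$ is positive definite. Hence $\operatorname{Re}(\mathrm i\xi\cdot b(u,\xi))\le-|\xi|^2/C$. Solving the differential equation along rays, we find
$$\chi(z/N)=\exp\Big(\mathrm iN\int_0^1z\cdot b(u,\alpha z/N)\,d\alpha\Big)+O(N^{2-k}),\tag{3.19}$$
and the exponential has modulus at most $e^{-|z|^2/C}$.

*Summing over block sizes.* Write $n=Nc+\dot c$, where $c=c(\omega)$. The maximum of $\Psi$ is nondegenerate. So by (3.17) and Stirling's formula,
$$\binom N{n_1,\dots,n_q}Z_1(\sigma)\le C\exp\big(N^2\psi_W+N\phi_W-|\dot c|^2/C\big).$$
We may thus restrict (3.16) and (3.18) to $|\dot c|,|z|\le\log N$.

Let $\Gamma$ be the derivative at $c$ of the constrained densities $t(u,p(u))$. Expand Stirling's formula, (3.17) and (3.19) in powers of $1/N$. After removing the factor $N^{-\gamma_W}\exp(N^2\psi_W+N\phi_W)$ and a positive analytic function of $\omega$, the integrand becomes
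$$\exp\Big(\tfrac12\Psi''(\dot c)+b_0\cdot\dot c+\mathrm iz\cdot\big(\Gamma\dot c+b_1(c,0)\big)-\tfrac12z\cdot\Sigma z\Big)\Big(1+\sum_{j=1}^{k_0-1}N^{-j}\tilde P_j(\dot c,z)+\text{error}\Big).$$
Here $b_0$ is a real vector and the $\tilde P_j$ are polynomials, all analytic in $\omega$. The error is at most $N^{-k_0}$ times a fixed polynomial in $|\dot c|$ and $|z|$.

Remove the cutoffs and integrate over $z$. The result is a Gaussian in $\dot c$ times a polynomial expansion. Its quadratic form is
$$-\Psi''(\dot c)+\Gamma\dot c\cdot\Sigma^{-1}\Gamma\dot c .$$
To identify this form, write $\dot p=p'(c)\dot c+\ddot p$. Then $\Phi''(\dot c,\dot p)=\Psi''(\dot c)+\Phi_{pp}(\ddot p)$, and tangency means $t_p\ddot p=-\Gamma\dot c$. The minimum of $-\Phi_{pp}(\ddot p)$ under this condition is $\Gamma\dot c\cdot\Sigma^{-1}\Gamma\dot c$. Since $\Phi''=\mathcal L''$ on tangent vectors, the form is $Q_W$. Completing the square defines $\beta_W$ and $C_W$ and proves (3.3). ∎

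## 4. Application to edge-triangle models

We now check nondegeneracy for the optimizers of Theorem 2.2. Throughout this section, $H_1$ is an edge and $H_2=H$.

**Theorem 4.1.** *Let $H$ be connected, and let $H$ and $(\varepsilon,\tau)$ be as in case (a), (b) or (c) of Theorem 2.2. In cases (b) and (c), let $\tau$ be sufficiently close to the Erdős–Rényi value, depending on $\varepsilon$ and $H$. Then the optimizer is nondegenerate. Consequently, uniformly over admissible densities in a neighborhood of $(\varepsilon,\tau)$, the number of graphs on $[N]$ with exactly these densities of edges and of $H$ is*
$$\big(1+O(1/N)\big)\,C_W\,N^{-v(H)-1/2}\,e^{N^2\psi+N\phi_W}\sum_{n_1+n_2=N}e^{-\frac12Q_W(n-Nc-\beta_W)}.$$

At edge density $1/2$, everything except the constant can be written in elementary terms.

**Theorem 4.2.** *For $0<\mu<1$ put $A=\operatorname{artanh}\mu$, $B=A(1-\mu^2)/\mu$, and*
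$$\psi=\tfrac12h\Big(\frac{1+\mu}2\Big),\qquad\vartheta=\frac{A\mu(1-B)}{B+\mu(1-B)},$$
$$\phi=\log2-\psi+\frac A2-\frac12\log\Big((1-B)\Big(1+\frac B\mu\Big)\Big)+\frac{B(1-\mu)}{2\mu}+\frac{B^2(1-\mu^2)}{12\mu^2}.$$
*Suppose that $\frac12\binom N2$ and $\frac{1-\mu^3}8\binom N3$ are integers. The number of graphs on $[N]$ with these numbers of edges and triangles is*
$$\big(1+O(1/N)\big)\,C(\mu)\,N^{-7/2}\,e^{N^2\psi+N\phi}\sum_{j\equiv N\ (\mathrm{mod}\ 2)}e^{-\vartheta j^2/2},$$
*uniformly for $\mu$ in compact subsets of $(0,1)$. The function $C(\mu)$ is positive and analytic.*

**Remark.** By Poisson summation the last sum is strictly larger for even $N$ than for odd $N$, so it cannot be absorbed into the constant. For small $\mu$, the entropy $\psi$ is a strictly convex function of the triangle density. The formula therefore holds in a range where the ensembles are not equivalent.

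*Proof of Theorem 4.1.* Only the case $k=2$ of (N1) needs checking, and it holds as soon as $J_2(ab)$ is not constant. We will use the expansion
$$h\Big(\frac{1+z}2\Big)=\log2-\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.\tag{4.1}$$
As a function of $z^2$, it has negative second derivative. So, with $A=\operatorname{artanh}\mu$, the function
$$\varpi_\mu(z)=h\Big(\frac{1+z}2\Big)+\frac A{2\mu}z^2$$
has exactly two maximizers $\pm\mu$ on $[-1,1]$, and both are nondegenerate.

*Case (a).* We have $J_2(11)=\frac32(1+\mu^2)$ and $J_2(12)=\frac32(1-\mu^2)$. So (N1) holds, and (2.3) gives $\zeta_1=A/\mu^2$ and $\zeta_2=-4A/(3\mu^2)$. With $y_b=(1+z_b)/2$,
$$w(y)=\text{const}+\tfrac12\big(\varpi_\mu(z_1)+\varpi_\mu(z_2)\big)-\frac A8\Big(\frac1\mu+\frac1{\mu^2}\Big)(z_1+z_2)^2 .$$
This proves (N3).

Write a graphon of edge density $1/2$ as $(1+U)/2$. Put $\varrho=\|U\|_2$ and $d_U(x)=\int U(x,y)\,dy$. The bound $|\operatorname{tr}U^3|\le\varrho^3$, used in [RS2], and (4.1) give
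$$8t_2\ge1-\varrho^3+3\|d_U\|_2^2,\qquad S\le\tfrac12h\Big(\frac{1+\varrho}2\Big)-\frac1{24}\|U^2-\varrho^2\|_2^2 .\tag{4.2}$$
Under the triangle constraint, $\varrho^3\ge\mu^3+3\|d_U\|_2^2$. So $S$ falls short of its maximum by at least
$$\big(\|d_U\|_2^2+\|U^2-\mu^2\|_2^2\big)/C.\tag{4.3}$$
For bipodal graphons near the optimizer, the second term controls $|p-p^0|^2$, and the two terms together control $|c-c^0|^2$. This quadratic growth on the constraint manifold is (N2).

*Case (b).* Put $\mu=2\varepsilon-1$ and $\Lambda=\operatorname{logit}\varepsilon>0$. Since $J_2(ab)=6\sum_dc_dp_{ad}p_{bd}$, we have $J_2(11)-J_2(22)=6\mu\delta+O(\delta^2)$. So (N1) holds, and (2.3) gives $3\zeta_2c_1\to-\Lambda/\mu^2$ as $\delta\to0$.

Put $v=y-p_2$ and $z=c_2v_2/c_1+p_{12}v_1/p_{22}$. Completing the square in $\mathcal E$ gives
$$\frac{w(y)-w(p_2)}{c_1}=-\mathrm{KL}(y_1\|p_{12})-\frac{c_2}{c_1}\mathrm{KL}(y_2\|p_{22})+3\zeta_2c_1\Big(p_{22}z^2+\Big(p_{11}-\frac{p_{12}^2}{p_{22}}\Big)v_1^2\Big).$$
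In particular $z$ is bounded at any maximizer. For bounded $z$, the right side converges uniformly, and with all derivatives in $(y_1,z)$ where $0<y_1<1$, to
$$w_0(y_1)-\varepsilon\Lambda z^2/\mu^2,\qquad w_0(y)=\frac\Lambda\mu(y-\varepsilon)^2-\mathrm{KL}(y\|\varepsilon)=\varpi_\mu(2y-1)-\varpi_\mu(\mu).$$
The limit has exactly two maximizers, $(\varepsilon,0)$ and $(1-\varepsilon,0)$, and both are nondegenerate. The two rows of $p$ converge to these points, and by (2.3) they are critical points of equal worth. This proves (N3) for small $\delta$.

For (N2), let $\varphi=\mathbf 1_{V_1}-c_1$. Write the bipodal graphons of edge density $\varepsilon$ as
$$\varepsilon+\delta a_1\big(\varphi(x)+\varphi(y)\big)-a_2\varphi(x)\varphi(y),\qquad c_1c_2=\delta a_3 .$$
By Theorem 2.2(b), the optimizer has $(a_1,a_2,a_3)\to(0,\mu,1/\mu)$. The triangle constraint reads
$$(a_2a_3)^3=1+3a_1^2a_3(\varepsilon-\delta a_2a_3),$$
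and it determines $a_3$ analytically near this point. The function $\delta^{-2}(h(\varepsilon)-2S)$ extends analytically to $\delta=0$, where it equals
$$a_3^2\,\mathrm{KL}(\varepsilon-a_2\|\varepsilon)=\Big(1+\frac{2\varepsilon a_1^2}{a_2}+O(a_1^4)\Big)\Big(\frac\Lambda\mu-\frac{w_0(\varepsilon-a_2)}{a_2^2}\Big).$$
This has a nondegenerate minimum at $(a_1,a_2)=(0,\mu)$. So (N2) holds for small $\delta$.

*Case (c).* Let $z\ne\varepsilon$ be the limit of $p_{12}$, and let $v=v(H)$. Then $J_2(22)\to2\ell\varepsilon^{\ell-1}$ and $J_2(12)\to2\ell\varepsilon^{\ell-d}z^{d-1}$. These limits differ, so (N1) holds and the multipliers converge. The worth converges uniformly to
$$w_0(y_2)=h(y_2)+2\zeta_1y_2+v\zeta_2\varepsilon^{\ell-d}y_2^d .$$

By (2.3), $\varepsilon$ and $z$ are critical points of $w_0$ with equal values. So $w_0''$ has two zeros strictly between them. Now $y(1-y)w_0''(y)$ has the form $\text{const}\cdot y^{d-1}(1-y)-1$, and $y^{d-1}(1-y)$ is unimodal. Hence $w_0''$ is positive between these two zeros and negative outside them. Thus $\varepsilon$ and $z$ are the only maximizers of $w_0$, and both are nondegenerate.

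On narrow strips around $y_2=\varepsilon$ and $y_2=z$, we have $\partial_1^2w\le-3c_1$, $\partial_2^2w\le-1/C$ and $\partial_1\partial_2w=O(c_1)$. For small $c_1$, the Hessian of $w$ is therefore negative definite on each strip. Together with (2.3), this proves (N3).

At $c_1=0$, the Jacobian determinant of $(t_1,t_2)$ with respect to $(c_1,p_{22})$ is
$$-v\varepsilon^{\ell-d}\big(z^d-\varepsilon^d-d\varepsilon^{d-1}(z-\varepsilon)\big)\ne0 .$$
The derivatives of $(t_1,t_2)$ in $p_{12}$ and $p_{11}$ are $O(c_1)$ and $O(c_1^2)$. So a tangent vector is determined by $a=(\sqrt{c_1}\,\dot p_{12},\,c_1\dot p_{11})$, and it satisfies $\dot c_1,\dot p_{22}=O(\sqrt{c_1}\,|a|)$.

The derivatives $\partial\mathcal L/\partial p_{12}$ and $\partial\mathcal L/\partial p_{11}$ are $c_1$ and $c_1^2$ times smooth functions that vanish at the optimizer. Their gradients there are thus $O(c_1)$ and $O(c_1^2)$. On tangent vectors we obtain
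$$\mathcal L''=w_0''(z)\,a_1^2+\tfrac12h''(p_{11})\,a_2^2+o(|a|^2),$$
which proves (N2). In all three cases the formula now follows from Theorem 3.1. ∎

*Proof of Theorem 4.2.* Use the multipliers from case (a). Then $\delta_1=\mu/2$ and $\delta_2=3\mu(1-\mu)/8$, so $\sum_i\zeta_i\delta_i=A/2$. Also $D_{ab}=(1-\mu^2)/4$, $J_{abd}=6\zeta_2$ and $J^a_{bd}=6\zeta_2p_{bd}$. Each $\mathcal K_a$ has eigenvalues $B$ and $-B/\mu$. Substituting in (3.1) gives $\phi$.

The tangent space consists of the variations with $\dot c=(j/2,-j/2)$, $\dot p_{22}=-\dot p_{11}=z$ and $\dot p_{12}=0$. On it,
$$-\mathcal L''=\frac A{\mu^2}(\mu j+z)^2+\frac{1-B}{1-\mu^2}z^2 .$$
Minimizing over $z$ gives $Q_W(\dot c)=\vartheta j^2$. The symmetry exchanging the two blocks gives $\beta_W=0$, and $j=n_1-n_2$ has the parity of $N$. Uniformity follows by compactness. ∎

Finally we consider the repulsive model at edge density $1/2$, in which Kenyon and Yin found a first order transition [KY, Theorem 5].

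**Theorem 4.3.** *Let $r=1$, $s=2$, and let $H$ be a triangle. For every $\zeta_2\le0$, including the transition point, the expansion (3.3) holds in a neighborhood of $\omega^0=(\frac12,\zeta_2)$.*

*Proof.* For $\zeta_2=0$ the only optimizer is constant. For $\zeta_2<0$, (4.2) bounds the objective by
$$g(\varrho)-\big(\|d_U\|_2^2+\|U^2-\varrho^2\|_2^2\big)/C,\qquad g(\varrho)=\frac{\zeta_2}8(1-\varrho^3)+\tfrac12h\Big(\frac{1+\varrho}2\Big).$$
The value $g(\varrho)$ is attained only by the constant graphon if $\varrho=0$, and only by the graphon of Theorem 2.2(a) with $\mu=\varrho$ if $0<\varrho<1$.

The function
$$\frac{g'(\varrho)}\varrho=\frac38|\zeta_2|\varrho-\frac{\operatorname{artanh}\varrho}{2\varrho}$$
is strictly concave and is negative near both ends of $(0,1)$. So $g$ has at most one positive maximizer $\mu$, and if it exists then $\mu<1$ and $g''(\mu)<0$. Hence there are at most two optimizers.

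The bipodal optimizer has the quadratic growth (4.3), which gives (N2). It satisfies (N1) and (N3) by the computation in case (a). For the constant optimizer, (N1) is immediate and (N2) is vacuous. Its worth $h(y)+2\zeta_1y+\frac32\zeta_2y^2$ has negative second derivative, which gives (N3). ∎
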